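\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diam}{diam}

\title{The Exact Cone Threshold for Alignment in\\ Symmetric Self-Attention Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a one-sided initial condition forces alignment in self-attention dynamics on the unit sphere with weights $Q^\top K=V=V^\top$ and inverse temperature $\beta$. Let $e$ be a unit eigenvector of $V$ with eigenvalue $\lambda$, and let $0<\delta<1$. All finite configurations in the cone $\langle x_i,e\rangle\ge\delta$ collapse to a point if and only if
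\[
\|V\|\tanh\bigl(\beta\|V\|(1-\delta^2)\bigr)<\lambda .
\]
Kuehn and Yoon proved alignment when $\lambda$ exceeds the modulus of every other eigenvalue. Our criterion also covers spectra dominated by a negative eigenvalue and cones around non-leading eigenvectors, where the cone need not be invariant. The extremal example is a pair of mirror-image clusters. When the criterion holds and $\lambda<\|V\|$, this pair also attains the worst-case alignment time up to a factor of four. Sufficiency follows from a contraction estimate for the hyperbolic diameter of the tokens, which extends to non-symmetric values and bounded depth-dependent scores.
\end{abstract}

%=====================================================================
\section{Introduction}

A Transformer \cite{Vaswani} updates each token with a softmax-weighted average of all tokens. When depth is treated as time and normalization as a projection onto the unit sphere, these updates become an interacting particle system \cite{GLPR2023,GLPR2025}. The tokens often collapse to a single point, and one would like to know which weights and inputs force this to happen.

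The system considered here is
\begin{equation}\label{eq:intro}
\dot x_i=P_{x_i}^\perp\left(\frac{\sum_{j=1}^n e^{\beta\langle Qx_i,Kx_j\rangle}Vx_j}{\sum_{j=1}^n e^{\beta\langle Qx_i,Kx_j\rangle}}\right),
\qquad x_i\in\mathbb S^{d-1},\quad i\in[n]:=\{1,\dots,n\},
\end{equation}
with $d\ge2$, $\beta>0$ and $P_x^\perp y=y-\langle x,y\rangle x$. Our main interest is in query, key and value matrices that satisfy
\begin{equation}\label{eq:sym}
Q^\top K=V=V^\top .
\end{equation}
We write $\Lambda:=\|V\|$ for the operator norm. When $V$ is symmetric, $\lambda_1\ge\dots\ge\lambda_d$ are its eigenvalues and $e_1,\dots,e_d$ is a corresponding orthonormal eigenbasis.

One line of work derives alignment from a one-sided initial condition. For $V=I$, tokens in an open hemisphere collapse whatever $Q$ and $K$ are \cite{GLPR2025}. Time-dependent scores and causal attention are treated in \cite{AST}, and explicit consensus rates for rotary embeddings and non-reciprocal scores appear in \cite{Ye,Alpay}. Under \eqref{eq:sym}, Kuehn and Yoon \cite{KY} showed that tokens in a cone $\langle x_i,e_1\rangle\ge\delta>0$ converge to $e_1$ provided that
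\begin{equation}\label{eq:KY}
\lambda_1>\max_{k\ge2}|\lambda_k| .
\end{equation}
Their argument rests on the forward invariance of this cone.

A second line of work studies the states that compete with alignment. Burger et al.\ \cite{BKKRW} relate stationary measures and energy optimizers to the spectrum of $V$. Altafini \cite{Alt25,Alt26} shows that consensus can coexist with stable antipodal states. He also proves that, for uniform attention and a simple eigenvalue $\lambda_1>0$, almost every trajectory aligns without any restriction on the negative eigenvalues. Explicit local stability criteria for antipodal, or \emph{sign-split}, states are given in \cite{KY}. Thus \eqref{eq:KY} is not needed at $\beta=0$, while competing attractors appear as $\beta$ grows. Local criteria do not say which initial data these attractors capture.

This leaves the following question:
\begin{center}
For which spectra, temperatures and apertures does a cone around an eigendirection force alignment?
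\end{center}
Under \eqref{eq:sym} the answer is one inequality. If $e$ is a unit eigenvector with eigenvalue $\lambda$ and $0<\delta<1$, then all finite configurations with $\langle x_i,e\rangle\ge\delta$ align if and only if
\begin{equation}\label{eq:threshold}
\Lambda\tanh\bigl(\beta\Lambda(1-\delta^2)\bigr)<\lambda .
\end{equation}
The dimension plays no role, and the spectrum enters only through $\lambda$ and $\Lambda$.

The paper makes four contributions. First, we construct a two-cluster solution that fails to align whenever \eqref{eq:threshold} fails, for every even $n$. We also show that \eqref{eq:KY} is, up to the equality case, necessary for the cone to be invariant for all $n$. Second, we prove that no configuration obstructs alignment earlier than this example. This part uses neither symmetry nor a gradient structure, so it also answers, for cone selection, the question of robustness under asymmetry raised in \cite[Sec.~8]{KY}. Third, when \eqref{eq:threshold} is strictly reversed and the relevant balanced sign-split state is linearly stable, an open subset of the cone polarizes, for all even and all large $n$. Finally, when \eqref{eq:threshold} holds and $\lambda<\Lambda$, we find the worst-case alignment time within a factor of four. As $\delta\to0$, it has order $\log(1/\delta)$ below the critical value of $\beta$ and order $\delta^{-2}$ at that value.

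The difficulty is that tokens may leave the cone before they align. We therefore measure their distances from one another, using the hyperbolic metric of the hemisphere. In this metric the normalization terms cancel, and the remaining term is controlled by a weighted form of the Birkhoff--Hopf inequality. Our two-cluster example attains equality in that estimate.

Section~\ref{sec:prelim} fixes notation and states the earlier results that we use. Section~\ref{sec:reduced} constructs the obstructions, and Section~\ref{sec:hyp} develops the hyperbolic estimate. The main theorems are in Section~\ref{sec:global}, and Section~\ref{sec:regimes} applies them to three families of weights. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the appendices.

%=====================================================================
\section{Preliminaries}\label{sec:prelim}

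We first write the model in a form that allows depth-dependent scores, and then recall the results needed later.

\subsection{The particle system and one-sided cones}

Let $V\in\mathbb R^{d\times d}$ be constant, and let $A(t)=Q(t)^\top K(t)$ be continuous with $\|A(t)\|\le a$. Then \eqref{eq:intro} reads
\begin{equation}\label{eq:ode}
\dot x_i=V\bar x_i-\phi_ix_i,\qquad
\bar x_i:=\sum_{j=1}^nw_{ij}x_j,\qquad
w_{ij}:=\frac{e^{\beta\langle x_i,Ax_j\rangle}}{\sum_{k}e^{\beta\langle x_i,Ax_k\rangle}},
\end{equation}
where $\phi_i:=\langle x_i,V\bar x_i\rangle$ satisfies $|\phi_i|\le\Lambda$. Solutions $X=(x_1,\dots,x_n)$ are global by compactness. We say that a solution \emph{aligns} if
\[
\diam X(t):=\max_{i,j}\|x_i(t)-x_j(t)\|\to0\qquad\text{as }t\to\infty .
\]

Throughout, $e$ is a unit vector with $V^\top e=\lambda e$ for some $\lambda\in\mathbb R$. Put $c_i:=\langle x_i,e\rangle$ and $\bar c_i:=\langle\bar x_i,e\rangle$, so that
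\begin{equation}\label{eq:c}
\dot c_i=\lambda\bar c_i-\phi_ic_i .
\end{equation}
For $0<\delta<1$, the cone and the hemisphere around $e$ are
\[
\mathcal C_\delta(e):=\{X: c_i\ge\delta\ \ \forall\, i\in[n]\},\qquad
\mathcal H(e):=\{X: c_i>0\ \ \forall\, i\in[n]\}=\bigcup_{0<\delta<1}\mathcal C_\delta(e).
\]
If $\lambda>0$, then $\dot c_i\ge-\Lambda c_i$ on $\mathcal H(e)$, so $\mathcal H(e)$ is forward invariant. Our thresholds are expressed through the nonincreasing function
\begin{equation}\label{eq:g}
g(u):=\lambda-\Lambda\tanh(\beta a u),\qquad 0\le u\le1 .
\end{equation}
Under \eqref{eq:sym} we always take $a=\Lambda$, and \eqref{eq:threshold} becomes $g(1-\delta^2)>0$.

\subsection{Gradient structure and related dynamical results}

The following theorem is the one whose range we determine. It is not used in our proofs.

\begin{result}[Cone selection under positive dominance {\cite[Thm.~6.1]{KY}}]\label{res:KY}
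Assume \eqref{eq:sym} and \eqref{eq:KY}. Then $\mathcal C_\delta(e_1)$ is forward invariant, and every solution starting in it satisfies $x_i(t)\to e_1$ for all $i$.
\end{result}

For the polarization theorem we need the spectrum at a sign-split state.

\begin{result}[Sign-split linearization {\cite[Lem.~A.1, Prop.~A.3]{KY}}]\label{res:lin}
Assume \eqref{eq:sym}, and let $f$ be a unit eigenvector with eigenvalue $\mu$. Consider the equilibrium with a fraction $m\in(0,1)$ of the tokens at $f$ and the rest at $-f$. Set $m_+=m$, $m_-=1-m$ and
\[
\pi_\pm:=\frac{m_\pm e^{\beta\mu}}{m_\pm e^{\beta\mu}+m_\mp e^{-\beta\mu}},\qquad
\gamma_\pm:=\mu(2\pi_\pm-1).
\]
Every eigenvalue of the linearization is $-\gamma_+$, $-\gamma_-$, or an eigenvalue of
\[
B_\nu:=\begin{pmatrix}\nu\pi_+-\gamma_+&\nu(1-\pi_+)\\ \nu(1-\pi_-)&\nu\pi_--\gamma_-\end{pmatrix}
\]
for some eigenvalue $\nu$ of $V|_{f^\perp}$.
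\end{result}

Under \eqref{eq:sym}, the system is the gradient ascent flow of $\frac1{2\beta}\sum_{i,j}e^{\beta\langle x_i,Vx_j\rangle}$ for the analytic metric that weights the $i$-th sphere by $\sum_je^{\beta\langle x_i,Vx_j\rangle}$ \cite{GLPR2025}. We use this only to identify limits, through two standard facts.

\begin{result}[Convergence and avoidance of saddles {\cite{Loj,Lee}}]\label{res:grad}
Every trajectory of an analytic gradient flow on a compact analytic Riemannian manifold converges to an equilibrium. The initial data whose limit has a positive eigenvalue in its linearization form a null set.
\end{result}

%=====================================================================
\section{Reduced dynamics and obstructions}\label{sec:reduced}

In this section we assume \eqref{eq:sym} and give two examples. The first limits any extension of Result~\ref{res:KY}. The second limits its method of proof.

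\subsection{Mirror manifold}

Let $f\perp e$ be a unit eigenvector with eigenvalue $\mu$, and let $n$ be even. A \emph{mirror configuration} has $n/2$ tokens at each of the points
\begin{equation}\label{eq:mirror}
x_\pm=\cos\theta\,e\pm\sin\theta\,f,\qquad 0\le\theta\le\pi/2 .
\end{equation}
This curve joins the homogeneous state at $e$ to the balanced sign-split state at $\pm f$.

\begin{proposition}[Dynamics on the mirror manifold]\label{prop:mirror}
The mirror configurations form an invariant set, on which $u:=\sin^2\theta$ satisfies
\begin{equation}\label{eq:mirror-ode}
\dot u=2u(1-u)\bigl(|\mu|\tanh(\beta|\mu|u)-\lambda\bigr).
\end{equation}
In particular, $\dot u=-2u(1-u)g(u)$ if $|\mu|=\Lambda$.
\end{proposition}

\begin{proof}
The score $\langle x_i,Vx_j\rangle$ equals $\lambda(1-u)+\mu u$ within a group and $\lambda(1-u)-\mu u$ across groups. Since the groups have equal size,
\[
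V\bar x_\pm=\lambda\cos\theta\,e\pm\mu\tanh(\beta\mu u)\sin\theta\,f .
\]
The tangential part of this vector is the unit vector $\partial_\theta x_\pm=-\sin\theta\,e\pm\cos\theta\,f$ multiplied by $\sin\theta\cos\theta\,(\mu\tanh(\beta\mu u)-\lambda)$. The multiplier is the same for both groups, which gives invariance and the value of $\dot\theta$. Equation \eqref{eq:mirror-ode} follows from $\dot u=2\sin\theta\cos\theta\,\dot\theta$.
\end{proof}

Suppose that $|\mu|=\Lambda$ and $0<u(0)<1$. The two groups then merge at $e$ if $g(u(0))>0$, stay at rest if $g(u(0))=0$, and converge to $\pm f$ if $g(u(0))<0$. The sign of $\mu$ is irrelevant.

\subsection{Loss of cone invariance}

\begin{proposition}[Invariance requires dominance]\label{prop:inv}
Let $\lambda>0$ and $0<\delta<1$. The cone $\mathcal C_\delta(e)$ is forward invariant for every $n$ if and only if $\lambda=\Lambda$.
\end{proposition}

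\begin{proof}
If $\lambda=\Lambda$, we argue as in \cite{KY}. At an index minimizing $c_i$, equation \eqref{eq:c} gives $\dot c_i\ge(\lambda-\phi_i)c_i\ge0$, so the minimum does not decrease.

If $\lambda<\Lambda$, choose a unit eigenvector $f\perp e$ whose eigenvalue satisfies $|\mu|=\Lambda$. With $s=\sqrt{1-\delta^2}$, take
\[
x_1=\delta e+sf,\qquad x_2=\dots=x_n=\delta e+\operatorname{sgn}(\mu)\,sf .
\]
Then $\bar c_1=\delta$ and $w_{11}\le e^{2\beta\Lambda}/n$. As $n\to\infty$, we get $\phi_1\to\langle x_1,Vx_2\rangle=\lambda\delta^2+\Lambda s^2$, and hence $\dot c_1\to\delta s^2(\lambda-\Lambda)<0$. For large $n$ the first token leaves the cone at once.
\end{proof}

%=====================================================================
\section{Hyperbolic formulation and contraction}\label{sec:hyp}

By Proposition~\ref{prop:inv}, the largest angle between a token and $e$ need not be monotone when $\lambda<\Lambda$. We now construct a replacement. This section concerns the general system \eqref{eq:ode}.

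\subsection{The spread of a configuration}

For $X\in\mathcal H(e)$, define
\begin{equation}\label{eq:S}
s_{ij}:=\frac{\|x_i-x_j\|}{2\sqrt{c_ic_j}},\qquad S:=\max_{i,j}s_{ij},\qquad U:=\frac{S^2}{1+S^2}.
\end{equation}
In the hemisphere model of hyperbolic space, $2\operatorname{arsinh}s_{ij}$ is the distance from $x_i$ to $x_j$, although only the formula \eqref{eq:S} will be needed. A mirror configuration has $S=\tan\theta$ and $U=u$. The use of this geometry is suggested by the M\"obius structure of identical Kuramoto oscillators \cite{WS,LMS}. There all particles feel one common field, whereas here $V\bar x_i$ depends on $i$.

\begin{lemma}[Elementary bounds for the spread]\label{lem:geo}
Let $X\in\mathcal H(e)$ and $\alpha_i:=\bar c_i/c_i$. Then the following assertions hold:
\begin{enumerate}
\item $\diam X\le2\sqrt U\le2S$.
\item If $X\in\mathcal C_\delta(e)$, then $U\le1-\delta^2$.
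\item If $s_{ij}=S>0$, then $\alpha_i+\alpha_j\ge\frac12$.
\item $|\alpha_i-1|\le2S(1+2S)$ for every $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We have $4c_ic_j\le(c_i+c_j)^2\le\|x_i+x_j\|^2=4-\|x_i-x_j\|^2$. Hence $\|x_i-x_j\|^2\le S^2(4-\|x_i-x_j\|^2)$, which rearranges to $\|x_i-x_j\|^2\le4U$.

(2) Write $x_i=c_i(e+r_i)$ with $r_i\perp e$, so that $\|r_i\|^2=c_i^{-2}-1\le\delta^{-2}-1$. Then
\[
s_{ij}^2=\frac12\Bigl(\frac1{c_ic_j}-1-\langle r_i,r_j\rangle\Bigr)\le\delta^{-2}-1 .
\]

(3) For any $k$, the triangle inequality gives
\[
2S\sqrt{c_ic_j}=\|x_i-x_j\|\le2S\sqrt{c_k}\,\bigl(\sqrt{c_i}+\sqrt{c_j}\bigr).
\]
Thus $c_k\ge c_ic_j/(2(c_i+c_j))$. The averages $\bar c_i$ and $\bar c_j$ obey the same lower bound, and the claim follows.

(4) Let $z=\sqrt{c_k/c_i}$. From $|c_k-c_i|\le2S\sqrt{c_ic_k}$ we get $|z^2-1|\le2Sz$. This forces $z\le1+2S$, and so $|c_k/c_i-1|\le2S(1+2S)$. Now average over $k$ with weights $w_{ik}$.
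\end{proof}

\subsection{A weighted Birkhoff--Hopf inequality}

The next lemma compares the averages formed by two rows of the attention matrix. When all $c_k$ are equal, it is the classical oscillation bound of Birkhoff and Hopf \cite{Birkhoff,Hopf}. What matters for us is that unequal weights leave the constant unchanged.

\begin{lemma}[Weighted contraction of averages]\label{lem:BH}
Let $x_k\in\mathbb R^d$ and $c_k>0$ satisfy $\|x_k-x_l\|\le2S\sqrt{c_kc_l}$ for all $k,l\in[n]$. Let $p,q$ be positive probability vectors with $p_kq_l\le e^{\Delta}p_lq_k$ for all $k,l$. Then
\[
\Bigl\|\sum_k(p_k-q_k)x_k\Bigr\|\le2S\tanh\Bigl(\frac\Delta4\Bigr)\Bigl(\sum_kp_kc_k\Bigr)^{1/2}\Bigl(\sum_kq_kc_k\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}[Sketch of proof]
Coupling the positive and negative parts of $p-q$ bounds the left-hand side in terms of their $c$-weighted masses. The bounds on $p_k/q_k$ show that both $p$ and $q$ dominate explicit combinations of these two parts. The Cauchy--Schwarz inequality then yields the constant. The full proof is in Appendix~\ref{app:BH}.
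\end{proof}

\subsection{Evolution of the spread}

\begin{proposition}[Differential inequality for the spread]\label{prop:S}
Let $\lambda>0$, and let $X$ solve \eqref{eq:ode} with $X(0)\in\mathcal H(e)$. Then $S$ is locally Lipschitz. For almost every $t$ at which $g(U(t))\ge0$,
\begin{equation}\label{eq:Sdot}
\dot S\le-\tfrac14\,g(U)\,S
\qquad\text{and}\qquad
\dot U\le-\tfrac12\,U(1-U)\,g(U).
\end{equation}
\end{proposition}

\begin{proof}
The solution stays in $\mathcal H(e)$, so $S$ is a maximum of finitely many locally Lipschitz functions. Fix $t>0$ at which $S$ is differentiable. If $S(t)=0$, then $\dot S(t)=0$ because $S\ge0$. Otherwise choose $i,j$ with $s_{ij}(t)=S(t)$. The function $S-s_{ij}$ has a minimum at $t$, so $\dot S(t)=\dot s_{ij}(t)$.

Put $z=x_i-x_j$. Since $\langle z,x_i\rangle=-\langle z,x_j\rangle=\|z\|^2/2$, equations \eqref{eq:ode} and \eqref{eq:c} give
\[
\frac{d}{dt}\log\|z\|=\frac{\langle z,V(\bar x_i-\bar x_j)\rangle}{\|z\|^2}-\frac{\phi_i+\phi_j}2,
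\qquad
\frac d{dt}\log c_i=\lambda\alpha_i-\phi_i .
\]
The terms $\phi_i,\phi_j$ cancel in $\log s_{ij}$, as they do for the coordinate ratios in \cite{KY}. We obtain
\begin{equation}\label{eq:logS}
\frac{\dot S}{S}\le\Lambda\frac{\|\bar x_i-\bar x_j\|}{\|z\|}-\lambda\frac{\alpha_i+\alpha_j}2 .
\end{equation}
By Lemma~\ref{lem:geo}(1), for all $k,l$,
\[
\log\frac{w_{ik}w_{jl}}{w_{il}w_{jk}}=\beta\langle x_i-x_j,A(x_k-x_l)\rangle\le4\beta aU .
\]
Apply Lemma~\ref{lem:BH} to rows $i$ and $j$ with $\Delta=4\beta aU$. As $\|z\|=2S\sqrt{c_ic_j}$, this gives
\[
\frac{\|\bar x_i-\bar x_j\|}{\|z\|}\le\tanh(\beta aU)\sqrt{\alpha_i\alpha_j}\le\tanh(\beta aU)\,\frac{\alpha_i+\alpha_j}2 .
\]
Inserting this into \eqref{eq:logS} yields
\begin{equation}\label{eq:sharp}
\frac{\dot S}{S}\le-\frac{\alpha_i+\alpha_j}{2}\,g(U).
\end{equation}
The first inequality in \eqref{eq:Sdot} now follows from Lemma~\ref{lem:geo}(3), and the second from $\dot U=2U(1-U)\dot S/S$.
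\end{proof}

Under \eqref{eq:sym}, a mirror configuration with $|\mu|=\Lambda$ has $\alpha_i\equiv1$, and Proposition~\ref{prop:mirror} shows that \eqref{eq:sharp} is an equality for it. This is why the bounds of the next section match.

%=====================================================================
\section{Global mode selection and its threshold}\label{sec:global}

We begin with a sufficient condition for general weights. We then show that it is necessary in the symmetric model, and examine both sides of the threshold.

\subsection{Alignment for general weights}

\begin{theorem}[Alignment without dominance or symmetry]\label{thm:general}
Let $V^\top e=\lambda e$ with $\lambda>0$, and let $A(t)$ be continuous with $\|A(t)\|\le a$. Suppose that $X(0)\in\mathcal H(e)$ and $g_0:=g(U(0))>0$. This holds for every $X(0)\in\mathcal C_\delta(e)$ if
\begin{equation}\label{eq:general}
\Lambda\tanh\bigl(\beta a(1-\delta^2)\bigr)<\lambda .
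\end{equation}
Then the solution of \eqref{eq:ode} has the following properties:
\begin{enumerate}
\item $S$ is nonincreasing, and $\diam X(t)\le2S(0)e^{-g_0t/4}$ for all $t\ge0$.
\item Suppose also that $\lambda$ is algebraically simple and that all other eigenvalues of $V$ have real part less than $\lambda$. Then every token converges exponentially to the unit vector $v$ with $Vv=\lambda v$ and $\langle v,e\rangle>0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of proof]
Since $g$ is nonincreasing, Proposition~\ref{prop:S} preserves the inequality $g(U)\ge g_0$, which gives the first assertion. The rescaled tokens $x_i/c_i$ then solve $\dot y=(V-\lambda I)y$ up to an exponentially small relative error, which gives the second. The full proof is in Appendix~\ref{app:general}.
\end{proof}

\subsection{The exact threshold in the symmetric model}

\begin{theorem}[Exact cone threshold]\label{thm:main}
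Assume \eqref{eq:sym}. Let $e$ be a unit eigenvector of $V$ with eigenvalue $\lambda$, and let $0<\delta<1$. The following statements are equivalent:
\begin{enumerate}
\item $\Lambda\tanh\bigl(\beta\Lambda(1-\delta^2)\bigr)<\lambda$.
\item For every $n$, every solution starting in $\mathcal C_\delta(e)$ aligns.
\item For some even $n\ge2$, every solution starting in $\mathcal C_\delta(e)$ aligns.
\end{enumerate}
When they hold, the tokens converge to a common eigenvector of $V$. Its eigenvalue is $\lambda_1$ for almost every initial datum in $\mathcal C_\delta(e)$. If $\lambda=\lambda_1>\lambda_2$, the limit is $e$ for every such datum.
\end{theorem}

\begin{proof}
Statement (1) forces $\lambda>0$, so it implies (2) by Theorem~\ref{thm:general} with $a=\Lambda$. Clearly (2) implies (3).

Suppose that (1) fails, and let $n$ be even. If $\lambda>0$, then $\lambda<\Lambda$, and we choose an eigenvector $f\perp e$ with $|\mu|=\Lambda$. If $\lambda\le0$, we choose any eigenvector $f\perp e$. In both cases
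\[
|\mu|\tanh(\beta|\mu|u)\ge\lambda\qquad\text{for all }u\ge1-\delta^2 .
\]
The mirror configuration with $u(0)=1-\delta^2$ lies in $\mathcal C_\delta(e)$. By \eqref{eq:mirror-ode}, its diameter $2\sqrt u$ never decreases. Hence (3) fails.

Now assume (1). By Result~\ref{res:grad}, each solution from the cone converges to an equilibrium, which must have the form $(v,\dots,v)$. On the invariant set of such configurations the dynamics is $\dot x=P_x^\perp Vx$. Therefore $Vv=\nu v$ for some $\nu$, and the linearization along this set is $V-\nu I$ on $v^\perp$. If $\nu<\lambda_1$, it has the positive eigenvalue $\lambda_1-\nu$, so such limits arise only from a null set. The last assertion is Theorem~\ref{thm:general}(2).
\end{proof}

For $0<\lambda<\Lambda$, define the critical inverse temperature
\begin{equation}\label{eq:betastar}
\beta_*:=\frac1{2\Lambda}\log\frac{\Lambda+\lambda}{\Lambda-\lambda},
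\end{equation}
and set $\beta_*=\infty$ if $\lambda=\Lambda>0$. Condition \eqref{eq:threshold} then reads $\beta(1-\delta^2)<\beta_*$.

\begin{corollary}[Hemispheres and worst-case scores]\label{cor:hemi}
Let $V$ be symmetric and $\lambda>0$.
\begin{enumerate}
\item Under \eqref{eq:sym}, all solutions starting in $\mathcal H(e)$ align, for all $n$, if and only if $\beta\le\beta_*$.
\item Let $a>0$. All solutions of \eqref{eq:ode} starting in $\mathcal C_\delta(e)$ align, for all $n$ and all continuous $A(t)$ with $\|A(t)\|\le a$, if and only if \eqref{eq:general} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Theorem~\ref{thm:main} to every $\delta\in(0,1)$. In (2), sufficiency is Theorem~\ref{thm:general}. For necessity take $A=(a/\Lambda)V$, which gives the symmetric model at inverse temperature $\beta a/\Lambda$, and apply Theorem~\ref{thm:main}.
\end{proof}

Thus, among all score matrices with a given norm bound, a constant multiple of $V$ is the first to prevent alignment.

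\subsection{Sign-split selection beyond the threshold}

The mirror configurations form a null set, so one might hope to pass the threshold by discarding exceptional data. The next theorem excludes this under an explicit spectral condition.

\begin{theorem}[Polarization of an open set]\label{thm:open}
Assume \eqref{eq:sym}, $0<\delta<1$ and
\[
0<\lambda<\Lambda\tanh\bigl(\beta\Lambda(1-\delta^2)\bigr).
\]
Let $\mu$ be a simple eigenvalue with $|\mu|=\Lambda$ and unit eigenvector $f$, and suppose that
\begin{equation}\label{eq:stable}
\nu<\Lambda\tanh(\beta\Lambda)\qquad\text{for every eigenvalue $\nu$ of }V|_{f^\perp}.
\end{equation}
Then, for every even $n$ and every sufficiently large odd $n$, a nonempty open subset of $\mathcal C_\delta(e)$ converges to a state with $\lceil n/2\rceil$ tokens at $f$ and $\lfloor n/2\rfloor$ tokens at $-f$. Condition \eqref{eq:stable} is automatic if $\lambda$ is the largest eigenvalue of $V|_{f^\perp}$.
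\end{theorem}

\begin{proof}[Sketch of proof]
A mirror configuration in the interior of the cone converges to the balanced sign-split state. By \eqref{eq:stable} this state is linearly stable, so its basin is open. Both facts survive a small change in the proportions of the groups, which covers large odd $n$. The full proof is in Appendix~\ref{app:open}.
\end{proof}

\begin{remark}[Local and global thresholds]
The number $\Lambda\tanh(\beta\Lambda)$ is the upper stability bound for balanced sign-split states at $\pm f$ in \cite[Rem.~5.3]{KY}. Suppose that $\mu$ is simple and that $\lambda\in(0,\Lambda)$ is the largest eigenvalue on $f^\perp$. Then the whole hemisphere aligns up to and including the value of $\beta$ beyond which this state is linearly stable.
\end{remark}

\subsection{Worst-case alignment time}

For $0<\varepsilon<\sqrt{1-\delta^2}$, let $T(\delta,\varepsilon)$ be the least time after which every solution starting in $\mathcal C_\delta(e)$, with any $n$, has diameter at most $2\varepsilon$.

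\begin{theorem}[Two-sided time bound]\label{thm:time}
Assume \eqref{eq:sym}, \eqref{eq:threshold} and $\lambda<\Lambda$. Then
\[
\tau\le T(\delta,\varepsilon)\le4\tau,\qquad
\tau:=\int_{\varepsilon^2}^{1-\delta^2}\frac{du}{2u(1-u)\bigl(\lambda-\Lambda\tanh(\beta\Lambda u)\bigr)} .
\]
For fixed $V$, $\beta$ and $\varepsilon$ with $\varepsilon^2<\min\{1,\beta_*/\beta\}$, the following asymptotics hold:
\begin{enumerate}
\item If $\beta<\beta_*$, then $\tau=\log(1/\delta)/g(1)+O(1)$ as $\delta\downarrow0$.
\item If $\beta=\beta_*$, then $\tau\sim\bigl(2\beta(\Lambda^2-\lambda^2)\delta^2\bigr)^{-1}$ as $\delta\downarrow0$.
\item If $\beta>\beta_*$, then $\tau$ has order $\log\frac1{\delta-\delta_*}$ as $\delta\downarrow\delta_*:=\sqrt{1-\beta_*/\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\Psi(r):=\int_{\varepsilon^2}^r\frac{du}{2u(1-u)g(u)}$, so that $\tau=\Psi(1-\delta^2)$. Since $0<\lambda<\Lambda$, there is a mirror solution with $|\mu|=\Lambda$ and $u(0)=1-\delta^2$. It satisfies $\frac d{dt}\Psi(u)=-1$, so its diameter first reaches $2\varepsilon$ at time $\tau$.

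For any solution from the cone, $U$ is nonincreasing and $U(0)\le1-\delta^2$. By \eqref{eq:Sdot}, $\frac d{dt}\Psi(U)\le-\frac14$ almost everywhere while $U>\varepsilon^2$. Thus $U(t)\le\varepsilon^2$ for $t\ge4\tau$, and Lemma~\ref{lem:geo}(1) gives the upper bound.

If $\beta<\beta_*$, then $g(1)>0$ and the integrand has a simple pole at $u=1$. If $\beta\ge\beta_*$, then $g$ vanishes at $u=\beta_*/\beta$ with derivative $-\beta(\Lambda^2-\lambda^2)$. The integrand then has a double pole at $1$ for $\beta=\beta_*$, and a simple pole at $1-\delta_*^2$ for $\beta>\beta_*$. Integration gives the three asymptotics.
\end{proof}

%=====================================================================
\section{Explicit regimes of mode selection}\label{sec:regimes}

We apply the results to three situations that Result~\ref{res:KY} does not cover. All three assume \eqref{eq:sym}.

\subsection{Negative-dominant regime: one-sided initial data}

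Let $0<\lambda_1<|\lambda_d|$ with both eigenvalues simple, and take $e=e_1$. If $\beta\le\beta_*$, every solution from $\mathcal H(e_1)$ converges to $e_1$. If $\beta>\beta_*$, the same holds on $\mathcal C_\delta(e_1)$, for all $n$, exactly when $\delta>\delta_*$. At $\delta=\delta_*$ the cone contains a two-cluster equilibrium for even $n$. For $\delta<\delta_*$, an open subset of the cone polarizes along $e_d$ when $n$ is even or large.

For example, $V=\operatorname{diag}(1,-2)$ has $\beta_*=\frac14\log3\approx0.275$. At $\beta=1$ the critical cone has $\delta_*\approx0.852$, a half-angle of about $31.6^\circ$.

\subsection{Positive-dominant regime: mixed-sign initial data}

Assume \eqref{eq:KY} and $\lambda_2>0$, and take $e=e_2$. Tokens in $\mathcal H(e_2)$ may have any signs in the first mode. If
\[
\lambda_1\tanh(\beta\lambda_1)\le\lambda_2,
\]
they always align, and for almost every datum their common limit is $e_1$ or $-e_1$. If the inequality fails, an open subset of $\mathcal H(e_2)$ splits between $e_1$ and $-e_1$ when $n$ is even or large. A transition of this kind was observed numerically in \cite[Sec.~7.1]{KY}. Our results locate it exactly for mixed-sign data that are one-sided in the second mode.

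\subsection{Rank-one deformations: unrestricted initial data}

An eigenspace of dimension at least $n$ makes one-sidedness automatic, as was observed for $V=I$ in \cite{GLPR2025}.

\begin{corollary}[An almost-global threshold]
Let $V=I+(\mu-1)ff^\top$ with $\|f\|=1$ and $\mu\in\mathbb R$, and let $n$ be even with $2\le n\le d-1$. Almost every solution on $(\mathbb S^{d-1})^n$ aligns if and only if $\mu\tanh(\beta\mu)\le1$.
\end{corollary}

\begin{proof}
Here $\Lambda=\max\{1,|\mu|\}$, so the condition is equivalent to $\Lambda\tanh(\beta\Lambda)\le1$. For almost every datum, the projections of the tokens onto $f^\perp$ are linearly independent. Some unit vector $e\in f^\perp$ then has positive inner product with every token, and Corollary~\ref{cor:hemi}(1) applies with $\lambda=1$. If the condition fails, then $|\mu|>1$, and Theorem~\ref{thm:open} applies to any unit $e\in f^\perp$ and all small $\delta$.
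\end{proof}

%=====================================================================
\section{Conclusion}\label{sec:conclusion}

In the symmetric model, spectral dominance decides whether a cone around a positive eigendirection is invariant for all $n$. Alignment holds in the larger range \eqref{eq:threshold}, and no condition valid for all $n$ can go further. A pair of mirror-image clusters sets this boundary, and it remains extremal when the scores are allowed to be non-symmetric and to vary with depth.

Some questions are not settled here. For a fixed odd $n$, condition \eqref{eq:threshold} is sufficient, but we have not found the exact threshold. When the spectral hypotheses of Theorem~\ref{thm:open} fail, our counterexamples form a null set, and almost every datum may still align. For non-symmetric $V$ we do not claim that \eqref{eq:general} is necessary. It would also be of interest to know whether the factor four in Theorem~\ref{thm:time} can be replaced by $1+o(1)$ as $\tau\to\infty$.

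%=====================================================================
\appendix
\section{Proofs for Section~\ref{sec:hyp}}\label{app:BH}

\begin{proof}[Proof of Lemma~\ref{lem:BH}]
We may assume $p\ne q$. Then
\[
M:=\max_k\frac{p_k}{q_k}>1>m:=\min_k\frac{p_k}{q_k}>0,\qquad \frac Mm\le e^\Delta .
\]
Let $b_k^+:=\max\{p_k-q_k,0\}$ and $b_k^-:=\max\{q_k-p_k,0\}$. These vectors have disjoint supports and the same total mass $b>0$. Put $\sigma_\pm:=\sum_kb_k^\pm c_k$.

\medskip\noindent
\textbf{Step 1 (Coupling the two parts):}
We have
\[
\sum_k(p_k-q_k)x_k=\frac1b\sum_{k,l}b_k^+b_l^-(x_k-x_l).
\]
By the Cauchy--Schwarz inequality, $\sum_kb_k^\pm\sqrt{c_k}\le\sqrt{b\,\sigma_\pm}$. Therefore
\begin{equation}\label{eq:A1}
\Bigl\|\sum_k(p_k-q_k)x_k\Bigr\|
\le\frac{2S}b\Bigl(\sum_kb_k^+\sqrt{c_k}\Bigr)\Bigl(\sum_lb_l^-\sqrt{c_l}\Bigr)
\le2S\sqrt{\sigma_+\sigma_-}.
\end{equation}

\medskip\noindent
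\textbf{Step 2 (Lower bounds for the weighted means):}
The definitions of $M$ and $m$ give $b_k^+\le(M-1)q_k$ and $b_k^-\le(1-m)q_k$. Since the supports are disjoint and $p_k=q_k+b_k^+-b_k^-$,
\[
q_k\ge\frac{b_k^+}{M-1}+\frac{b_k^-}{1-m},\qquad
p_k\ge\frac{Mb_k^+}{M-1}+\frac{mb_k^-}{1-m}.
\]
Multiply by $c_k$, sum over $k$, and apply the Cauchy--Schwarz inequality:
\begin{align}
\Bigl(\sum_kp_kc_k\Bigr)\Bigl(\sum_kq_kc_k\Bigr)
&\ge\Bigl(\frac{M\sigma_+}{M-1}+\frac{m\sigma_-}{1-m}\Bigr)\Bigl(\frac{\sigma_-}{1-m}+\frac{\sigma_+}{M-1}\Bigr)\notag\\
&\ge\frac{(\sqrt M+\sqrt m)^2}{(M-1)(1-m)}\,\sigma_+\sigma_- .\label{eq:A2}
\end{align}

\medskip\noindent
\textbf{Step 3 (The constant):}
The identity $(M-1)(1-m)=(\sqrt M-\sqrt m)^2-(\sqrt{Mm}-1)^2$ shows that
\[
\frac{\sqrt{(M-1)(1-m)}}{\sqrt M+\sqrt m}\le\frac{\sqrt M-\sqrt m}{\sqrt M+\sqrt m}
=\tanh\Bigl(\frac14\log\frac Mm\Bigr)\le\tanh\frac\Delta4 .
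\]
Together with \eqref{eq:A1} and \eqref{eq:A2}, this proves the lemma.
\end{proof}

\section{Proofs for Section~\ref{sec:global}}

\subsection{Detailed proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{proof}
If $X(0)\in\mathcal C_\delta(e)$, then $g_0\ge g(1-\delta^2)$ by Lemma~\ref{lem:geo}(2). Hence \eqref{eq:general} implies $g_0>0$.

\medskip\noindent
\textbf{Step 1 (Decay of the spread):}
Suppose that $g(U(t))$ has a first zero $t_1>0$. By Proposition~\ref{prop:S}, $U$ is nonincreasing on $[0,t_1]$, so $g(U(t_1))\ge g_0>0$, a contradiction. Thus \eqref{eq:Sdot} holds for almost every $t>0$. It follows that $S$ is nonincreasing and $g(U(t))\ge g_0$. Gr\"onwall's inequality gives
\begin{equation}\label{eq:B1}
S(t)\le S(0)e^{-g_0t/4},
\end{equation}
and Lemma~\ref{lem:geo}(1) proves the first assertion.

\medskip\noindent
\textbf{Step 2 (Equation for a rescaled token):}
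Fix $i$ and set $y:=x_i/c_i$, so that $\langle y,e\rangle=1$ and $\|y\|=1/c_i$. By \eqref{eq:ode} and \eqref{eq:c},
\[
\dot y=\frac{V\bar x_i}{c_i}-\lambda\alpha_iy=(V-\lambda I)y+h,
\qquad
h:=\frac{V(\bar x_i-x_i)}{c_i}-\lambda(\alpha_i-1)y .
\]
Here $h\perp e$, because $V^\top e=\lambda e$. Parts (1) and (4) of Lemma~\ref{lem:geo} give
\[
\|h(t)\|\le2\bigl(\Lambda+\lambda(1+2S(0))\bigr)\,S(t)\,\|y(t)\| .
\]

\medskip\noindent
\textbf{Step 3 (Identification of the limit):}
Assume the hypotheses of the second assertion. The hyperplane $e^\perp$ is invariant under $V$, and the spectrum of $V|_{e^\perp}$ consists of the eigenvalues other than $\lambda$. In particular, the eigenvectors for $\lambda$ do not lie in $e^\perp$, so $v$ is well defined. Moreover, $\|\exp(t(V-\lambda I))|_{e^\perp}\|\le Ce^{-\kappa t}$ for some $C,\kappa>0$ and all $t\ge0$.

The vector $\xi:=y-v/\langle v,e\rangle$ lies in $e^\perp$ and satisfies $\dot\xi=(V-\lambda I)\xi+h$. After enlarging $C$, variation of constants gives
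\[
\|\xi(t)\|\le Ce^{-\kappa t}\|\xi(0)\|+C\int_0^te^{-\kappa(t-s)}S(s)\bigl(1+\|\xi(s)\|\bigr)\,ds .
\]
Since $S$ is integrable by \eqref{eq:B1}, Gr\"onwall's inequality shows that $\xi$ is bounded. Inserting this bound and \eqref{eq:B1} into the integral shows that $\xi$ decays exponentially. Hence $x_i=y/\|y\|$ converges exponentially to $v$.
\end{proof}

\subsection{Detailed proof of Theorem~\ref{thm:open}}\label{app:open}

\begin{proof}
Since $0<\lambda<\Lambda=|\mu|$, we have $e\perp f$. The last sentence of the theorem follows from $\lambda<\Lambda\tanh(\beta\Lambda)$.

\medskip\noindent
\textbf{Step 1 (Stability for nearly equal groups):}
Apply Result~\ref{res:lin} with $m=\frac12$. Then $2\pi_\pm-1=\tanh(\beta\mu)$ and $\gamma_\pm=\Lambda\tanh(\beta\Lambda)>0$. The eigenvalues of $B_\nu$ are
\[
\nu-\Lambda\tanh(\beta\Lambda)\qquad\text{and}\qquad(\nu-\mu)\tanh(\beta\mu).
\]
The first is negative by \eqref{eq:stable}. The second is negative because $|\nu|\le|\mu|$ and $\nu\ne\mu$. The quantities $\gamma_\pm$ and $B_\nu$ depend continuously on $m$ and not otherwise on $n$. Hence there is $\eta>0$ such that the sign-split state is linearly asymptotically stable in the full $n$-token system whenever $|m-\frac12|<\eta$. Its basin is then open in $(\mathbb S^{d-1})^n$.

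\medskip\noindent
\textbf{Step 2 (The two-group system):}
If fractions $m_+=m$ and $m_-=1-m$ of the tokens start at two points $y_+$ and $y_-$, each group stays together, and
\begin{equation}\label{eq:two}
\dot y_\pm=P_{y_\pm}^\perp V\,
\frac{m_+e^{\beta\langle y_\pm,Vy_+\rangle}y_++m_-e^{\beta\langle y_\pm,Vy_-\rangle}y_-}
{m_+e^{\beta\langle y_\pm,Vy_+\rangle}+m_-e^{\beta\langle y_\pm,Vy_-\rangle}} .
\end{equation}
This vector field is smooth in $(y_+,y_-,m)$ and vanishes at $(f,-f)$ for every $m\in(0,1)$. For $m=\frac12$ it is the two-token system, whose linearization is stable by Step~1. In a chart centered at $(f,-f)$, a strict quadratic Lyapunov function for this linearization remains strict for \eqref{eq:two} on a fixed neighborhood when $m$ is close to $\frac12$. After decreasing $\eta$, we thus obtain an open neighborhood $\mathcal N$ of $(f,-f)$ that lies in its basin for all $|m-\frac12|<\eta$.

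\medskip\noindent
\textbf{Step 3 (Reaching the basin from the cone):}
Choose $\delta'\in(\delta,1)$ with $g(1-\delta'^2)<0$, and start \eqref{eq:two} from
\[
y_\pm(0)=\delta'e\pm\sqrt{1-\delta'^2}\,f .
\]
For $m=\frac12$, Proposition~\ref{prop:mirror} shows that this solution converges to $(f,-f)$, so it lies in $\mathcal N$ at some finite time. By continuous dependence on $m$, the same holds for $|m-\frac12|<\eta$ after a further decrease of $\eta$.

Now take $m=\lceil n/2\rceil/n$. Then $|m-\frac12|<\eta$ if $n$ is even or $n>1/(2\eta)$. The corresponding $n$-token configuration lies in the interior of $\mathcal C_\delta(e)$ and in the basin of the sign-split state. That basin is open by Step~1, which completes the proof.
\end{proof}

%=====================================================================
\end{document}
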